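\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bomega}{\boldsymbol{\omega}}
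\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{On the Spectrum of Random Feature Maps\\ with Dependent Weights and Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian weights and high dimensional Gaussian mixture data, the kernel matrix of a random feature map is close in operator norm to a spiked sample covariance matrix. We remove Gaussianity and independence of coordinates from the data and from the weights at the same time. The classes need only satisfy a Poincar\'e inequality, and the weights a condition on their moments up to order eight. The resulting equivalent is explicit, and for smooth activations it holds at the optimal rate $\log p/\sqrt p$ in dimension $p$. It contains a new skewness term, through which spectral clustering can separate classes with identical means and covariances. For general weights, including deterministic ones, we find the sample size up to which the kernel can be linearized.
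\end{abstract}

\section{Introduction}

A random feature map sends a data vector $\x$ to $\sigma(\W\x)$, where $\W$ is a random matrix and the activation $\sigma$ acts entry-wise \cite{RR}. Many methods built on these features are governed by the spectrum of their expected Gram matrix $\bPhi$. To choose $\sigma$ and $\W$, one therefore wants to know which statistics of the data appear in this spectrum.

Building on \cite{EK,CBG}, Liao and Couillet \cite[Theorem~1]{LC} answered this question for Gaussian mixture data, standard Gaussian weights and a list of eleven activations, when the number of samples $T$ is proportional to the dimension $p$. They showed that $\bPhi$, once centered, is asymptotically equivalent to a matrix in which one coefficient weighs the class means and another the class covariances. They left general activations and non-Gaussian weights open.

For Gaussian weights, this analysis has since been extended to general activations and deep networks \cite{Gu}, to nearly orthogonal deterministic data \cite{FW,WZ}, and to finite width on Gaussian XOR data \cite{CWKM}. Related results cover distance kernels of concentrated data \cite{STC} and inner-product kernels at polynomial sample sizes \cite{KRM}. In all these works the expected kernel is a function of norms and inner products, which is no longer true for general weights. Among works on non-Gaussian weights, the closest to ours is that of Ali, Liao and Couillet \cite{ALC}. They state that the equivalent of \cite{LC} persists for weights with i.i.d.\ entries and Gaussian mixture data, and conjecture an extension to concentrated data \cite[Remark~1]{ALC}. On the other hand, the third and fourth moments of the weights are known to enter $\bPhi$ for quadratic activations \cite{LLC}. Benigni and P\'ech\'e \cite{BP} found outliers that depend on the kurtosis, for analytic activations and for weights and data whose entries are i.i.d.\ with zero third moment.

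We make two contributions. The first (Theorem~\ref{th:main}) is an explicit equivalent of $\bPhi$ when both the data and the weights are non-Gaussian and have dependent coordinates. It contains the theorem of \cite{LC} and supplies a rate for it. It also shows that the extension conjectured in \cite{ALC} is false if the formula is kept unchanged, and it gives the correct formula for mixtures satisfying a Poincar\'e inequality. The second (Theorem~\ref{th:general}) is a linearization for any law of the weights with a bounded second moment matrix, with no restriction on the distances between classes. It is controlled by a single number $n_*$, the effective width, and applies whenever $T+p\ll n_*$.

We prove that the rate in the first result and the threshold in the second are optimal. Discontinuous or superlinear activations are treated only for Gaussian weights.

\emph{Notations}: $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The norm $\|\cdot\|_{L^q}$ is taken over all the randomness of its argument, matrices and tensors being measured in Frobenius norm. The letter $\xi$ denotes a standard Gaussian variable, and $c,C$ are positive constants independent of $p$ and $T$. A bound holds \emph{with high probability} (w.h.p.) if, for every $D$, it holds with probability at least $1-p^{-D}$ for large $p$, with constants that may depend on $D$. By the Borel--Cantelli lemma it then holds almost surely for all large $p$.

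Section~\ref{sec:problem} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:valid} presents the skewness effect and the lower bounds, and Section~\ref{sec:concl} concludes. The main proofs are in the Supplementary Material.

\section{Problem Statement and Preliminaries}
\label{sec:problem}

We observe independent vectors $\x_1,\dots,\x_T\in\R^p$ from a fixed number of classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $T_1,\dots,T_K$. For $\x_i\in\mathcal C_a$,
\[
\x_i=\bmu_a/\sqrt p+\bomega_i,\qquad \bomega_i=\z_i/\sqrt p,
\]
where the law of $\z_i$ depends only on $a$ and has mean zero and covariance $\C_a$. Let $\X=[\x_1,\dots,\x_T]$ and $\bOmega=[\bomega_1,\dots,\bomega_T]$. For a weight vector $\w\in\R^p$ of law $\nu$, independent of the data, we study
\[
\bPhi=\big\{\E_\w\,\sigma(\w^\T\x_i)\sigma(\w^\T\x_j)\big\}_{i,j=1}^T,\qquad
\bPhi_c=\P\bPhi\P,\qquad \P=\I_T-\tfrac1T\one_T\one_T^\T .
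\]
We always suppose $\E\|\w\|^4<\infty$, and set
\[
\Lam=\E\,\w\w^\T,\qquad \kappa=\sup_{\|\A\|_F=1}\Var(\w^\T\A\w),\qquad n_*=\frac{p^2}{1+\kappa}.
\]
The number $\kappa$ is the second order correlation constant of \cite{BCG}. We call $n_*$ the \emph{effective width}.

\begin{Assumption}[Concentration]\label{as:conc}
We have $\|\Lam\|=O(1)$, and there is $C_P=O(1)$ such that $\Var F(\z_i)\le C_P\,\E\|\nabla F(\z_i)\|^2$ for all $i$ and all square integrable $C^1$ functions $F$.
\end{Assumption}

This implies $\|\C_a\|\le C_P$. The Poincar\'e inequality holds for Gaussian classes with bounded covariance, and for $O(1)$-Lipschitz images of standard Gaussian vectors of any dimension. By the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK}, it also holds for all log-concave classes with bounded covariance. Our proofs do not use this last fact.

The next two assumptions are needed only for the explicit formula. The first is the growth condition of \cite{LC}, adapted to $\Lam$.

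\begin{Assumption}[Growth rate]\label{as:growth}
Let $\tau_a=\tr(\C_a\Lam)/p$ and $\tau=\sum_a\frac{T_a}T\tau_a$. As $p\to\infty$, we have $T\asymp p$, $\|\bmu_a\|=O(1)$, $t_a\equiv\sqrt p(\tau_a-\tau)=O(1)$ and $\tau\to\tau_\infty\in(0,\infty)$.
\end{Assumption}

For $\bv\in\R^p$ let $(\Lam\vee\bv)_{jkl}=\Lambda_{jk}v_l+\Lambda_{jl}v_k+\Lambda_{kl}v_j$. Put $\cM_\w=\E\,\w^{\otimes3}$ and $\mathcal T(\w)=\w^{\otimes3}-\cM_\w-\Lam\vee\w$.

\begin{Assumption}[Moments of the weights]\label{as:w}
We have $\E\w=\mathbf 0$ and, for all matrices $\A$ and all $3$-tensors $\mathcal A$,
\[
\|\langle\A,\w\w^\T-\Lam\rangle\|_{L^4}\le C\|\A\|_F,\qquad
\|\langle\mathcal A,\mathcal T(\w)\rangle\|_{L^2}\le C\|\mathcal A\|_F .
\]
\end{Assumption}

In particular $\kappa=O(1)$ and $\|\bv^\T\w\|_{L^8}\le C\|\bv\|$. Examples are given in Lemma~\ref{lem:ex}.

In this generality the entries of $\bPhi$ have no closed form to expand. We expand the features instead. For $\x_i\in\mathcal C_a$, define $m_{a,k}(\w)=\E_{\z_i}\sigma^{(k)}(\w^\T\x_i)$, $\phi_i=\bomega_i^\T\Lam\bomega_i-\tau_a$ and
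\begin{equation}\label{eq:split}
\sigma(\w^\T\x_i)=\underbrace{m_{a,0}(\w)+m_{a,1}(\w)\,\w^\T\bomega_i+\tfrac12m_{a,2}(\w)\,\phi_i}_{\ell_i(\w)}+\,r_i(\w).
\end{equation}
The analysis has three steps. First, every one-dimensional projection of the random function $r_i\in L^2(\nu)$ has size $O(n_*^{-1/2})$. For this we iterate the Poincar\'e inequality, as in \cite{AW,BGS}. Second, independent vectors with this property have an almost diagonal Gram matrix. Here we combine the decoupling argument of \cite{V} with a theorem of Tikhomirov \cite{Tik}. Third, we identify the $m_{a,k}$ by an Edgeworth expansion with error $O(1/p)$. Normal approximations of comparable accuracy are known for directions uniform on the sphere \cite{BCG}, and a central limit theorem for inner products of log-concave vectors is studied in \cite{JLV}. Our directions may be skewed and dependent, which produces an additional term. The proof combines Stein's method with the Poincar\'e inequality, in the spirit of \cite{CFP}.

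\section{Main Results}
\label{sec:main}

Let $\J=[\bj_1,\dots,\bj_K]$ collect the class indicator vectors, and let $\bphi=\{\phi_i\}_{i=1}^T$ and $\bt=\{t_a\}_{a=1}^K$. Define $\S\in\R^{K\times K}$, the matrix $\N\in\R^{p\times K}$ with columns $\N_a$, and $\bgamma\in\R^K$ by
\[
S_{ab}=\frac{\Cov(\w^\T\C_a\w,\w^\T\C_b\w)}{2p},\qquad
\N_a=\frac{\E[(\w^\T\C_a\w)\w]}{\sqrt p},\qquad
\gamma_a=\sqrt p\,\E(\w^\T\bomega_i)^3\quad(\x_i\in\mathcal C_a).
\]
All three have bounded norm under our assumptions. Write $\langle g\rangle=\E g(\sqrt\tau\xi)$ and, with ${\rm He}_k$ the monic Hermite polynomials,
\[
\alpha_k=\tau^{-k/2}\,\E[\sigma(\sqrt\tau\xi){\rm He}_k(\xi)],\qquad d_0=\langle\sigma^2\rangle-\alpha_0^2-\tau\alpha_1^2 .
\]
A function is called \emph{regular} if it is $C^\infty$ and each of its derivatives of order at least one is bounded. For regular $\sigma$, $\alpha_k=\langle\sigma^{(k)}\rangle$.

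\begin{Theorem}[Asymptotic equivalent of $\bPhi_c$]\label{th:main}
Let Assumptions~\ref{as:conc}--\ref{as:w} hold, and let $\tilde\bPhi_c=\P\tilde\bPhi\P$ with
\begin{align*}
\tilde\bPhi&=\alpha_1^2\,\X^\T\Lam\X+\bu\bu^\T+\frac{\alpha_2^2}{2p}\,\J\S\J^\T
+\frac{\alpha_1\alpha_2}{2\sqrt p}\big(\X^\T\N\J^\T+\J\N^\T\X\big)+d_0\I_T,\\
\bu&=\frac{\alpha_2}2\Big(\bphi+\frac{\J\bt}{\sqrt p}\Big)+\frac{\alpha_3}6\,\frac{\J\bgamma}{\sqrt p}.
\end{align*}
Then $\|\bPhi_c-\tilde\bPhi_c\|\to0$ almost surely in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma$ is regular;
\item[(ii)] $\sigma$ is Lipschitz, and $C^1$ outside a finite set;
\item[(iii)] $\w$ is Gaussian, and $\sigma$ is measurable with $\E\,\sigma(\sqrt{\tau'}\xi)^2<\infty$ for some $\tau'>\tau_\infty$.
\end{enumerate}
In cases (i) and (iii), $\|\bPhi_c-\tilde\bPhi_c\|\le C\log p/\sqrt p$ with high probability.
\end{Theorem}

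The proof is in Section~\ref{sm:main}. For $\w\sim\mathcal N(\mathbf 0,\I_p)$ we have $\N=\mathbf 0$, $\bgamma=\mathbf 0$ and $S_{ab}=\tr(\C_a\C_b)/p$. Then $\tilde\bPhi$ is the matrix of \cite[Theorem~1]{LC}, with $d_1=\alpha_1^2$ and $d_2=\alpha_2^2/4$, and case (iii) covers all eleven activations considered there.\footnote{In the value of $d_0$ for ${\rm erf}$ in \cite[Table~2]{LC}, $\arccos$ should read $\arcsin$.}

\begin{table}[ht]
\centering
\caption{Coefficients of $\tilde\bPhi$ for some activations.}\label{tab}
\medskip
\begin{tabular}{l|ccc}
\toprule
$\sigma(t)$&$\alpha_1$&$\alpha_2$&$\alpha_3$\\
\midrule
$\max(t,0)$&$1/2$&$(2\pi\tau)^{-1/2}$&$0$\\
$|t|$&$0$&$2(2\pi\tau)^{-1/2}$&$0$\\
$\cos t$&$0$&$-e^{-\tau/2}$&$0$\\
$\sin t$&$e^{-\tau/2}$&$0$&$-e^{-\tau/2}$\\
${\rm erf}(t)$&$\frac2{\sqrt\pi}(1+2\tau)^{-1/2}$&$0$&$-\frac4{\sqrt\pi}(1+2\tau)^{-3/2}$\\
\bottomrule
\end{tabular}
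\end{table}

Apart from the shift $d_0$, the activation now acts through three coefficients (Table~\ref{tab}):
\begin{itemize}
\item $\alpha_1$ weighs the \emph{means}, through $\X$;
\item $\alpha_2$ weighs the \emph{covariances}, through $\bt$ and $\S$;
\item $\alpha_3$ weighs the \emph{skewness}, through $\bgamma$. This term vanishes if either the weights or the class fluctuations are symmetric, so it is absent whenever one of the two is Gaussian.
\end{itemize}

The condition on the weights is met by the usual constructions.

\begin{Lemma}[Admissible weights]\label{lem:ex}
Assumption~\ref{as:w} holds if $\w$ is centered and satisfies a Poincar\'e inequality with bounded constant. It also holds if the entries of $\w$ are $8$-wise independent and centered, with unit variance and bounded eighth moments.
\end{Lemma}
\begin{proof}
The two polynomials in Assumption~\ref{as:w} are centered, and so are all their derivatives except the top one, which is constant. In the first case it therefore suffices to iterate inequality \eqref{eq:Lq} below. In the second case we may take the entries independent, since only moments up to order eight are involved. The first bound is then the standard estimate for quadratic forms \cite[Lemma~B.26]{BS}. The entries of $\mathcal T(\w)$ are $w_jw_kw_l$, $(w_j^2-1)w_l$ and $w_j^3-\E w_j^3-3w_j$, for distinct $j,k,l$. They have bounded variance, and are uncorrelated unless they involve the same set of indices. At most six entries share a set, which gives the second bound.
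\end{proof}

\begin{Remark}[Independent entries]
For standardized i.i.d.\ entries,
\[
S_{ab}=\frac1p\tr(\C_a\C_b)+\frac{\E w_1^4-3}{2p}\sum_k(\C_a)_{kk}(\C_b)_{kk},\qquad
\N_a=\frac{\E w_1^3}{\sqrt p}\big\{(\C_a)_{kk}\big\}_{k=1}^p .
\]
For instance $\S=\mathbf 0$ for Rademacher weights and diagonal covariances, in line with the observation of \cite{LLC} for quadratic $\sigma$. The formula of \cite[Theorem~1]{ALC} omits these corrections and so does not hold in the generality stated there.
\end{Remark}

We now drop Assumptions~\ref{as:growth} and~\ref{as:w}. With $\ell_i$ and $r_i$ as in \eqref{eq:split}, set
\[
\bar\bPhi=\big\{\E_\w\,\ell_i(\w)\ell_j(\w)\big\}_{i,j=1}^T+\diag\big\{\E_{\z_i,\w}\,r_i(\w)^2\big\}_{i=1}^T .
\]
The first matrix has rank at most $K(p+2)$. Its entries are bilinear in $(1,\bomega_i,\phi_i)$ and $(1,\bomega_j,\phi_j)$, with deterministic coefficients. The second matrix is deterministic.

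\begin{Theorem}[Linearization for general weights]\label{th:general}
Let Assumption~\ref{as:conc} hold, and let $\sigma\in C^3$ have bounded $\sigma',\sigma'',\sigma'''$. If
\[
\varepsilon\equiv\sqrt{\frac{T+p}{n_*}}+\frac{\log p}{\sqrt p}\le1,
\]
then with high probability
\[
-C\varepsilon\,(\I_T+\bar\bPhi)\preceq\bPhi-\bar\bPhi\preceq C\varepsilon\,(\I_T+\bar\bPhi).
\]
\end{Theorem}

The proof is in Section~\ref{sm:general}. No centering is needed and the means $\bmu_a$ are arbitrary. When $\kappa=O(1)$, the relative error vanishes for all $T=o(p^2)$.

\begin{Remark}[Finite width and deterministic weights]
If $\nu$ is uniform on the rows of a fixed $\W\in\R^{n\times p}$, then $\bPhi$ is the Gram matrix $\frac1n\sigma(\W\X)^\T\sigma(\W\X)$ itself. In this case $\kappa$ is the norm of $\frac1n(\W\W^\T)^{\odot2}$ after centering its rows and columns, where $\odot$ denotes the entry-wise power. Hence $\kappa\le\frac1n\|(\W\W^\T)^{\odot2}-p\one_n\one_n^\T\|$. For example, let the rows be a union of mutually unbiased orthonormal bases scaled by $\sqrt p$; there are $p/2+1$ such bases when $p$ is a power of $4$ \cite{CCKS}. Then $\Lam=\I_p$, and the last matrix is block diagonal with blocks $p^2\I_p-p\one_p\one_p^\T$. So $n_*\ge n/2$, and the error vanishes as soon as $n\gg T+p$.
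\end{Remark}

\section{Analytical Validations}
\label{sec:valid}

\subsection{Clustering by skewness}

Let $\pi$ be the law of $|\xi|$ after standardization, and let $m_3>0$ be its third moment. Take two classes of equal size with $\bmu_1=\bmu_2=\mathbf 0$ and $T\asymp p$. Let the entries of $\w$, of $\z_i$ in $\mathcal C_1$, and of $-\z_i$ in $\mathcal C_2$ be i.i.d.\ with law $\pi$. Both classes are Lipschitz images of Gaussian vectors, with mean zero and covariance $\I_p$, while $\bgamma=(m_3^2,-m_3^2)^\T$. For $\sigma(t)=\sin t-\frac12e^{3/2}\sin2t$ we find $\alpha_1=\alpha_2=0$ and $\alpha_3=3e^{-1/2}$. Theorem~\ref{th:main} gives, w.h.p.,
\[
\Big\|\bPhi_c-d_0\P-\frac{m_3^4}{4ep}(\bj_1-\bj_2)(\bj_1-\bj_2)^\T\Big\|\le C\frac{\log p}{\sqrt p}.
\]
By the Davis--Kahan theorem, the leading eigenvector of $\bPhi_c$ is within $O(\log p/\sqrt p)$ of $\pm(\bj_1-\bj_2)/\sqrt T$. Its signs therefore classify all but $O(\log^2p)$ of the samples correctly. The formula of \cite{LC,ALC} would give $d_0\P$, which carries no information on the classes.

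\subsection{Optimality of the rate and of the threshold}

The first statement shows that even the logarithm in Theorem~\ref{th:main} is needed.

\begin{Proposition}\label{pr:rate}
Let $\w\sim\mathcal N(\mathbf 0,\I_p)$ and $\sigma=\cos$. There are data satisfying Assumptions~\ref{as:conc} and~\ref{as:growth} for which $\|\bPhi_c-\tilde\bPhi_c\|\ge c\log p/\sqrt p$ w.h.p.
\end{Proposition}

The second applies to every isotropic law of the weights on the sphere.

\begin{Proposition}\label{pr:threshold}
Let $\nu$ be any law with $\|\w\|^2=p$ and $\Lam=\I_p$. Take $\sigma=\cos$, $K=1$, $\x_i\sim\mathcal N(\mathbf 0,\I_p/p)$ and $T\ge p$. Suppose that $T/n_*$ is bounded away from zero. Then for large $p$, with probability at least $1/2$, some $\bv\ne\mathbf 0$ satisfies
\[
\bv^\T(\bPhi-\bar\bPhi)\bv\ge c\,\frac T{n_*}\,\bv^\T(\I_T+\bar\bPhi)\bv .
\]
\end{Proposition}

Thus, for such weights and $T\ge p$, the relative error in Theorem~\ref{th:general} vanishes for all admissible data and activations if and only if $T/n_*\to0$. Both propositions are proved in Section~\ref{sm:lower}.

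\section{Conclusion}
\label{sec:concl}

The spiked structure of random feature kernels requires neither Gaussian laws nor independent coordinates. A Poincar\'e inequality for the data and a bound on the variance of quadratic forms of the weights are enough. The spikes themselves depend on more than two moments, and skewed weights reveal third order differences between classes when the sample size is only proportional to the dimension.

Three cases are not covered: discrete data, which satisfy no Poincar\'e inequality; discontinuous or superlinear activations with non-Gaussian weights; and the explicit formula for weights with fewer than eight moments, although Theorem~\ref{th:general} needs only four.

\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Auxiliary Results}

Write $\epsilon_p=\log p/\sqrt p$. Gradients are taken with respect to $\z$. Given $y_1,\dots,y_T$ in a Hilbert space, the \emph{operator with columns} $y_i$ is the map $\bv\mapsto\sum_iv_iy_i$ on $\R^T$.

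The Poincar\'e inequality tensorizes and implies exponential concentration \cite{Led}. Thus, if $F$ is a $\lambda$-Lipschitz real function of any number of independent vectors drawn from the laws of the $\z_i$, then
\begin{equation}\label{eq:conc}
\mathbb P(|F-\E F|>\lambda t)\le Ce^{-ct}\qquad(t>0).
\end{equation}
In particular its mean and median differ by $O(\lambda)$.

For a $C^1$ vector or tensor valued function $F$ whose gradient has polynomial growth,
\begin{equation}\label{eq:Lq}
\|F(\z_i)-\E F(\z_i)\|_{L^q}\le C\|\nabla F(\z_i)\|_{L^q},\qquad q\in\{2,4\}.
\end{equation}
For $q=2$, sum over coordinates. For $q=4$ and centered $F$, apply the Poincar\'e inequality to $\|F\|^2$ and then Cauchy--Schwarz:
\[
\|F\|_{L^4}^4=\|F\|_{L^2}^4+\Var\|F\|^2\le5C_P\|F\|_{L^4}^2\|\nabla F\|_{L^4}^2 .
\]

By duality, every $f\in L^2(\nu)$ satisfies
\begin{equation}\label{eq:dual}
\|\E_\w[f\w]\|\le C\|f\|,\qquad
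\|\E_\w[f(\w\w^\T-\Lam)]\|_F\le\sqrt\kappa\,\|f\|,\qquad
\|\E_\w[f\,\mathcal T(\w)]\|_F\le C\|f\|,
\end{equation}
where the last bound uses Assumption~\ref{as:w}.

Finally, we use the following case of \cite[Theorem~1]{Tik}. Let $X_1,\dots,X_{2d}\in\R^d$ be i.i.d.\ and centered, with identity covariance and $\|\bv^\T X_1\|_{L^4}\le3$ for all unit $\bv$. Then, with probability at least $1-1/d$,
\begin{equation}\label{eq:tik}
\|[X_1,\dots,X_{2d}]\|\le C\big(\sqrt d+\max_i\|X_i\|\big).
\end{equation}

\begin{Lemma}[Independent columns]\label{lem:gram}
Let Assumption~\ref{as:conc} hold and $T\le p^2$. For $\x_i\in\mathcal C_a$ let $y_i=F_a(\z_i)$, where $F_a$ is an $O(p^{-1/2})$-Lipschitz map into a separable Hilbert space. Suppose that $\E y_i=0$, that $\|\langle f,y_i\rangle\|_{L^4}\le\eta\|f\|$ for all $f$ and some $\eta>0$, and that $\theta\equiv\eta\sqrt{T+p}+\epsilon_p=O(1)$. Let $Y$ have columns $y_i$. Then, in expectation and w.h.p.:
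\begin{enumerate}
\item[(a)] $\|\Pi Y\|\le C\theta$ for each fixed operator $\Pi$ of norm at most one and rank $O(T+p)$;
\item[(b)] $\|Y^*Y-\diag\{\E\|y_i\|^2\}\|\le C\theta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) It suffices to treat one class. View the $\Pi y_i$ as vectors of $\R^d$, where $T+p\le d=O(T+p)$, and enlarge the sample to $2d$ independent copies. Let $g_i\sim\mathcal N(\mathbf 0,\eta^2\I_d-\Cov(\Pi y_i))$ be independent of each other and of the data. Then \eqref{eq:tik} applies to $X_i=(\Pi y_i+g_i)/\eta$. With probability tending to one, $\|[g_1,\dots,g_{2d}]\|\le4\eta\sqrt d$ and, by \eqref{eq:conc}, $\max_i\|\Pi y_i\|\le\eta\sqrt d+C\epsilon_p$. Hence the median of $\|[\Pi y_1,\dots,\Pi y_{2d}]\|$ is $O(\theta)$. This norm is an $O(p^{-1/2})$-Lipschitz function of the sample, so \eqref{eq:conc} gives (a), uniformly in $\Pi$.

(b) The Lipschitz bound and $\E\|\z_i\|^2=O(p)$ give $B^2\equiv1+\max_i\E\|y_i\|^2=O(1)$. Let $\Gamma$ be the norm in (b), so that $\|Y\|^2\le\Gamma+B^2$. By \eqref{eq:conc} applied to each $\|y_i\|$, the diagonal contributes $O(\epsilon_p)$ to $\E\Gamma$. The off-diagonal part of $Y^*Y$ is four times the average of $Y_I^*Y_{I^c}$ over all $I\subset\{1,\dots,T\}$, where $Y_I$ is $Y$ with the columns outside $I$ set to zero. Condition on $Y_I$ and apply (a) to the remaining columns with $\Pi=Y_I^*/\|Y_I\|$. This yields
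\[
\E\Gamma\le C\epsilon_p+C\theta\,\E\|Y\|\le C\epsilon_p+C\theta\sqrt{\E\Gamma+B^2},
\]
and so $\E\Gamma=O(\theta)$.

As a function of the sample, $\Gamma$ has local Lipschitz constant at most $Cp^{-1/2}\|Y\|\le Cp^{-1/2}\sqrt{\Gamma+B^2}$. Therefore $\sqrt{\Gamma+B^2}$ is $O(p^{-1/2})$-Lipschitz. Its mean is at most $B+C\theta$, so by \eqref{eq:conc} it is at most $B+C\theta$ w.h.p. Squaring gives (b).
\end{proof}

\section{Proof of Theorem~\ref{th:general}}
\label{sm:general}

We regard $\ell_i$ and $r_i$ as random elements of $L^2(\nu)$.

\begin{Lemma}[Projections of the remainder]\label{lem:rem}
Let Assumption~\ref{as:conc} hold and let $\sigma$ be as in Theorem~\ref{th:general}. Then $\E_{\z_i}r_i=0$, and $\|\langle f,r_i\rangle\|_{L^4}\le Cn_*^{-1/2}\|f\|$ for all $f\in L^2(\nu)$.
\end{Lemma}
\begin{proof}
Let $\|f\|=1$, $s=\w^\T\x_i$ and $F(\z_i)=\langle f,r_i\rangle$. Both $r_i$ and
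\[
\nabla r_i=p^{-1/2}\big(\sigma'(s)-m_{a,1}\big)\w-p^{-1}m_{a,2}\,\Lam\z_i
\]
have mean zero in $\z_i$. Two applications of \eqref{eq:Lq} give $\|F\|_{L^4}\le C\|\nabla^2F\|_{L^4}$. Now
\[
p\,\nabla^2F=\E_\w\big[f\sigma''(s)(\w\w^\T-\Lam)\big]+\E_\w\big[f(\sigma''(s)-m_{a,2})\big]\,\Lam .
\]
By \eqref{eq:dual}, the first term has Frobenius norm at most $C\sqrt\kappa$. The scalar factor in the second term is centered, and its gradient $p^{-1/2}\E_\w[f\sigma'''(s)\w]$ has norm $O(p^{-1/2})$. By \eqref{eq:Lq} this factor is $O(p^{-1/2})$ in $L^4$, while $\|\Lam\|_F=O(\sqrt p)$. Hence $\|F\|_{L^4}\le C\sqrt{1+\kappa}/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
The condition $\varepsilon\le1$ implies $T\le p^2$. Since $\phi_i$ is not Lipschitz in $\z_i$, we truncate it and set $\bar\phi_i=\min(\phi_i,1)-\E\min(\phi_i,1)$. This function is $O(p^{-1/2})$-Lipschitz. By \eqref{eq:conc} applied to $\|\Lam^{1/2}\bomega_i\|$, whose mean is at most $\sqrt{\tau_a}=O(1)$,
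\begin{equation}\label{eq:trunc}
\|\phi_i-\bar\phi_i\|_{L^4}\le Ce^{-c\sqrt p}.
\end{equation}
Put $y_i=r_i+\frac12m_{a,2}(\phi_i-\bar\phi_i)$. Since $\sigma'$, $\sigma''$ and $\|\Lam\|$ are bounded, $y_i$ is an $O(p^{-1/2})$-Lipschitz function of $\z_i$ with values in $L^2(\nu)$. By Lemma~\ref{lem:rem} and \eqref{eq:trunc}, Lemma~\ref{lem:gram} applies with $\eta=Cn_*^{-1/2}$ and $\theta=O(\varepsilon)$.

Let $L$ and $R$ have columns $\ell_i$ and $r_i$, and let $\mathbf D=\diag\{\E\|r_i\|^2\}$. By \eqref{eq:trunc} and Markov's inequality, $\|Y-R\|\le1/p$ w.h.p.; also $\E\|y_i\|^2-\E\|r_i\|^2=O(1/p)$. Let $\Pi$ be the orthogonal projection onto the span of the functions $m_{a,0}$, $m_{a,2}$ and $m_{a,1}w_k$, for $a\le K$ and $k\le p$. It is deterministic, has rank at most $K(p+2)$, and satisfies $\Pi L=L$. Lemma~\ref{lem:gram} now gives $\|\Pi R\|+\|R^*R-\mathbf D\|\le C\varepsilon$ w.h.p.

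Since $\bPhi=(L+R)^*(L+R)$ and $\bar\bPhi=L^*L+\mathbf D$, for all $\bv\in\R^T$ we get
\[
|\bv^\T(\bPhi-\bar\bPhi)\bv|
=\big|2\langle L\bv,\Pi R\bv\rangle+\bv^\T(R^*R-\mathbf D)\bv\big|
\le C\varepsilon\big(\|L\bv\|^2+\|\bv\|^2\big)
\le C\varepsilon\,\bv^\T(\I_T+\bar\bPhi)\bv .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sm:main}

Assumptions~\ref{as:conc}--\ref{as:w} are in force in this section. Apply Lemma~\ref{lem:gram}(a) to $y_i=\bomega_i$ and to $y_i=\bar\phi_i$, with $\eta=Cp^{-1/2}$. Together with \eqref{eq:conc} and \eqref{eq:trunc}, this shows that w.h.p.
\begin{equation}\label{eq:norms}
\|\bOmega\|+\|\X\|+\|\bphi\|=O(1),\qquad\max_i|\phi_i|=O(\epsilon_p).
\end{equation}

Fix a class and drop its index. Let $\x=(\bmu+\z)/\sqrt p$ be drawn from it, and set
\[
s=\w^\T\x,\qquad\zeta=\w^\T\bmu/\sqrt p,\qquad\Delta=\w^\T\C\w/p-\tau .
\]
The assumptions give $\|s\|_{L^4}=O(1)$ and $\|\zeta\|_{L^4}+\|\Delta\|_{L^4}=O(p^{-1/2})$. In particular $\S$ and $\N$ are bounded. By \eqref{eq:dual},
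\[
\|\cM_\w\|_F^2=\sum_l\|\E[w_l(\w\w^\T-\Lam)]\|_F^2\le\kappa\tr\Lam=O(p).
\]
By Lemma~\ref{lem:ex} the same bound holds for $\cM_\z=\E\,\z^{\otimes3}$. Hence $\gamma=\langle\cM_\w,\cM_\z\rangle/p=O(1)$.

\begin{Lemma}[Edgeworth expansion]\label{lem:edge}
Let $g\in C^\infty(\R)$.
\begin{enumerate}
\item[(a)] If $g',g'',\dots$ grow at most linearly, then $\E g(s)=\langle g\rangle+O(p^{-1/2})$.
\item[(b)] If $g$ is regular and bounded, then $\|\E_\z g(s)-\langle g\rangle\|_{L^2}\le Cp^{-1/2}\big(\|g\|_\infty+\|g'(s)\|_{L^4}\big)$, with $C$ independent of $g$.
\item[(c)] If $g$ is regular and bounded, then $\|\E_\z g(s)-\langle g\rangle\|_{L^4}=O(p^{-1/2})$.
\item[(d)] If $g$ is regular, then
\[
\Big\|\E_\z g(s)-\langle g\rangle-\langle g'\rangle\zeta-\frac{\langle g''\rangle}2\Delta-\frac{\langle g'''\rangle}6\frac{\gamma}{\sqrt p}\Big\|_{L^2}=O(1/p).
\]
\end{enumerate}
In (a), (c) and (d), the constants depend on $g$ only through finitely many of the assumed bounds.
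\end{Lemma}
\begin{proof}
\emph{Step 1: Stein's equation.} Let $h(t)=\int_0^1\E\,g'\big(\lambda t+\sqrt{(1-\lambda^2)\tau}\,\xi\big)\,d\lambda$. Gaussian integration by parts and differentiation under the integral give
\[
th(t)-\tau h'(t)=g(t)-\langle g\rangle,\qquad\langle h^{(k)}\rangle=\frac{\langle g^{(k+1)}\rangle}{k+1}.
\]
Moreover $h^{(k)}$ is bounded, or of linear growth, whenever $g^{(k+1)}$ is. Fix $f\in L^2(\nu)$ with $\|f\|=1$. Let $V(\z)=\E_\w[fh(s)\w]$, and for a vector field $U$ on $\R^p$ let $\cD(U)=\E[\z^\T U(\z)-\tr(\C\nabla U(\z))]$. Stein's equation becomes
\begin{equation}\label{eq:stein}
\E\big[f\,(g(s)-\langle g\rangle)\big]=\E\big[f\,(\zeta h(s)+\Delta h'(s))\big]+p^{-1/2}\cD(V).
\end{equation}
The functional $\cD$ vanishes on affine fields. Subtracting one, we may assume $\E U=0$ and $\E\nabla U=0$, in which case $\cD(U)=\E[\z^\T U]$. Cauchy--Schwarz and \eqref{eq:Lq} then show that
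\begin{equation}\label{eq:D}
|\cD(U)|\le C\sqrt p\,\|\nabla U-\E\nabla U\|_{L^2}\le C\sqrt p\,\|\nabla^2U\|_{L^2}.
\end{equation}

\emph{Step 2: first order.} We have
\[
\sqrt p\,\nabla V=\E_\w[fh'(s)]\,\Lam+\E_\w[fh'(s)(\w\w^\T-\Lam)].
\]
By \eqref{eq:dual}, the second term has $L^2$ norm at most $C\|fh'(s)\|_{L^2}$. The gradient of $\E_\w[fh'(s)]$ is $p^{-1/2}\E_\w[fh''(s)\w]$. By H\"older's inequality its norm is at most $Cp^{-1/2}(\E_\w h''(s)^4)^{1/4}$. Combining \eqref{eq:Lq}, \eqref{eq:stein} and \eqref{eq:D},
\[
\big|\E[f\,(g(s)-\langle g\rangle)]\big|\le Cp^{-1/2}\big(\|fh(s)\|_{L^2}+\|fh'(s)\|_{L^2}+\|h''(s)\|_{L^4}\big).
\]
Taking $f=1$ proves (a). In (b), $h$ is the unique bounded solution of Stein's equation, so $\|h\|_\infty+\|h'\|_\infty\le C\|g\|_\infty$ by \cite[Lemma~2.4]{CGS}. Since $\tau h''=h+th'-g'$, taking the supremum over $f$ proves (b).

\emph{Step 3: second order.} Let $g$ be regular, so that $h$ and its derivatives are bounded. Put $A_k(\z)=\E_\w[fh^{(k)}(s)]$ and $\bb(\z)=\E_\w[fh''(s)\w]$. Their means $\bar A_k$ and $\bar\bb$ are bounded. By \eqref{eq:dual}, $\|\nabla A_k\|=O(p^{-1/2})$, and hence $\|A_k-\bar A_k\|_{L^2}=O(p^{-1/2})$. Again by \eqref{eq:dual}, $\|\sqrt p\,\nabla\bb-A_3\Lam\|_F=O(1)$. It follows that $\|\sqrt p\,\nabla\bb-\bar A_3\Lam\|_{L^2}=O(1)$, and \eqref{eq:Lq} gives
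\[
\big\|\bb-\bar\bb-\bar A_3\Lam\z/\sqrt p\big\|_{L^2}=O(p^{-1/2}).
\]
Next,
\[
p\,\nabla^2V=\E_\w[fh''(s)\w^{\otimes3}]=A_2\cM_\w+\Lam\vee\bb+\E_\w[fh''(s)\mathcal T(\w)].
\]
The last term is bounded by \eqref{eq:dual}. Also $\|\cM_\w\|_F=O(\sqrt p)$ and $\|\Lam\vee\bv\|_F\le C\sqrt p\|\bv\|$. Therefore
\[
\big\|p\,\nabla^2V-\bar A_2\cM_\w-\Lam\vee\bar\bb-\bar A_3\,\Lam\vee(\Lam\z)/\sqrt p\big\|_{L^2}=O(1).
\]
With $q=\z^\T\Lam\z$, the three subtracted terms add up to $\nabla^3\Psi$, where
\[
\Psi(\z)=\frac{\bar A_2}6\langle\cM_\w,\z^{\otimes3}\rangle+\frac12\,q\,\bar\bb^\T\z+\frac{\bar A_3}{8\sqrt p}\,q^2 .
\]
Applying \eqref{eq:D} to $V-p^{-1}\nabla\Psi$ gives $\cD(V)=p^{-1}\cD(\nabla\Psi)+O(p^{-1/2})$.

For a homogeneous cubic $\Psi_3$, Euler's identity and $\E\nabla^2\Psi_3=0$ give $\cD(\nabla\Psi_3)=3\,\E\Psi_3$. For the quartic term, $\nabla(q^2/8)=q\Lam\z/2$ and $\nabla^2(q^2/8)=\Lam\z\z^\T\Lam+q\Lam/2$. Hence
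\[
\cD(\nabla\Psi)=\frac{\bar A_2}2\,p\gamma+\frac32\Cov(q,\bar\bb^\T\z)+\frac{\bar A_3}{\sqrt p}\Big(\frac12\Var q-\tr\big[(\C\Lam)^2\big]\Big).
\]
Since $\Var q=O(p)$, the last two terms are $O(\sqrt p)$. Insert this in \eqref{eq:stein} and take the supremum over $f$, which gives
\begin{equation}\label{eq:second}
\E_\z g(s)-\langle g\rangle=\zeta\,\E_\z h(s)+\Delta\,\E_\z h'(s)+\frac\gamma{2\sqrt p}\,\E_\z h''(s)+\mathcal E,\qquad\|\mathcal E\|_{L^2}=O(1/p).
\end{equation}

If $g$ is also bounded, the left side of \eqref{eq:second} is at most $C(|\zeta|+|\Delta|+p^{-1/2})+\min(C,|\mathcal E|)$ in absolute value. As $\E\min(C,|\mathcal E|)^4\le C^2\E\mathcal E^2=O(p^{-2})$, this proves (c). For (d), apply (c) to the bounded regular functions $h,h',h''$ and use H\"older's inequality in \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of case (i)]
We restore the class indices. Let $\tilde L$ have columns
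\[
\tilde\ell_i(\w)=\alpha_0+u_i+\alpha_1\w^\T\x_i+\frac{\alpha_2}2\big(\w^\T\C_a\w/p-\tau_a\big).
\]
The constant $\alpha_0$ is removed by $\P$, and the last two terms are centered in $\w$. Expanding the products gives $\P\tilde L^*\tilde L\P=\tilde\bPhi_c-d_0\P$. By \eqref{eq:norms}, $\|\tilde L\P\|=O(1)$ w.h.p. Moreover
\[
\ell_i-\tilde\ell_i=\Big(m_{a,0}-\alpha_0-\alpha_1\zeta_a-\frac{\alpha_2}2\Delta_a-\frac{\alpha_3\gamma_a}{6\sqrt p}\Big)
+(m_{a,1}-\alpha_1)\,\w^\T\bomega_i+\frac12(m_{a,2}-\alpha_2)\phi_i .
\]
Consider the three corresponding operators, one class at a time. The first has norm $O(\sqrt T/p)$ by Lemma~\ref{lem:edge}(d). By H\"older's inequality, the second has norm at most $C\|m_{a,1}-\alpha_1\|_{L^4}\|\bOmega\|$. The third has norm at most $\|m_{a,2}-\alpha_2\|_{L^2}\|\bphi\|$. Lemma~\ref{lem:edge}(c), applied to $\sigma'$ and $\sigma''$, and \eqref{eq:norms} thus give $\|L-\tilde L\|=O(p^{-1/2})$ w.h.p.

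The same estimates show that $\|\ell_i-\alpha_0-\alpha_1\w^\T\x_i\|_{L^2}=O(p^{-1/2})$. Lemma~\ref{lem:edge}(a) applies to $g(t)=(\sigma(t)-\alpha_0-\alpha_1t)^2$, for which $\langle g\rangle=d_0$. Hence $\E\|r_i\|^2=d_0+O(p^{-1/2})$.

Altogether, w.h.p., $\|\P\bar\bPhi\P-\tilde\bPhi_c\|=O(p^{-1/2})$ and $\|\P\bar\bPhi\P\|=O(1)$. Theorem~\ref{th:general} holds with $\varepsilon=O(\epsilon_p)$. Applied to vectors in the range of $\P$, it gives $\|\bPhi_c-\P\bar\bPhi\P\|=O(\epsilon_p)$. This proves case (i), with constants that depend on $\sigma$ only through bounds on finitely many derivatives.
\end{proof}

\begin{proof}[Proof of case (ii)]
Let $\Sigma_g$ be the operator with columns $\w\mapsto g(\w^\T\x_i)$, so that $\bPhi_c=(\Sigma_\sigma\P)^*\Sigma_\sigma\P$. Let $\sigma_\delta$ be a mollification of $\sigma$ with a kernel supported in $[-\delta,\delta]$. It is regular, and $\|\sigma-\sigma_\delta\|_\infty\le C\delta$, $\|\sigma_\delta'\|_\infty\le C$. In this proof $C$ does not depend on $\delta$.

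Fix $\delta\in(0,1)$ and put $\rho=\sigma_{1/p}-\sigma_\delta$ for $p\ge1/\delta$. By Lemma~\ref{lem:edge}(a) applied to sines and cosines, $s$ converges in law to $\mathcal N(0,\tau_\infty)$ in each class. Also $\sigma_\delta'\to\sigma'$ uniformly on compact sets avoiding the exceptional points. Since $\rho'$ is uniformly bounded,
\[
\beta(\delta)\equiv\delta+\limsup_{p\to\infty}\max_a\|\rho'(s)\|_{L^4}\longrightarrow0\qquad(\delta\to0).
\]

Write the $i$-th column of $\Sigma_\rho$ as $\langle\rho\rangle+(\E_\z\rho(s)-\langle\rho\rangle)+y_i$, and take $p$ large. The first part is removed by $\P$. By Lemma~\ref{lem:edge}(b), the second gives an operator of norm at most $C\beta(\delta)$. The $y_i$ are centered and $Cp^{-1/2}$-Lipschitz, with $\|y_i\|\le C\delta$. For $\|f\|=1$,
\[
\|\nabla\langle f,y_i\rangle\|=p^{-1/2}\|\E_\w[f\rho'(s)\w]\|\le Cp^{-1/2}\big(\E_\w\rho'(s)^4\big)^{1/4}.
\]
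By \eqref{eq:Lq}, Lemma~\ref{lem:gram}(b) applies with $\eta=C\beta(\delta)p^{-1/2}$, and gives $\|Y\|^2\le C\beta(\delta)$ w.h.p. Finally $\|\Sigma_\sigma-\Sigma_{\sigma_{1/p}}\|\le C\sqrt T/p$. So, almost surely,
\[
\limsup_{p\to\infty}\|(\Sigma_\sigma-\Sigma_{\sigma_\delta})\P\|\le C\sqrt{\beta(\delta)}.
\]

Replacing $\sigma$ by $\sigma_\delta$ changes $\alpha_1,\alpha_2,\alpha_3,d_0$ by $O(\delta)$. By \eqref{eq:norms}, it changes $\tilde\bPhi_c$ by $O(\delta)$ in norm. Case (i) applies to $\sigma_\delta$ and shows in particular that $\limsup_p\|\Sigma_{\sigma_\delta}\P\|\le C$. Therefore $\limsup_p\|\bPhi_c-\tilde\bPhi_c\|\le C\sqrt{\beta(\delta)}$ almost surely. Let $\delta\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of case (iii)]
We reduce to case (i) by the Hermite expansion, a standard tool for Gaussian weights (see e.g.\ \cite{WZ}). Let $\psi_i=\x_i^\T\Lam\x_i-\tau$, and let $\Q$ be the correlation matrix of the Gaussian vector $\X^\T\w$ given $\X$. Use \eqref{eq:norms}, and apply \eqref{eq:conc} to $\x_i^\T\Lam\x_j$ conditionally on $\x_j$. This gives, w.h.p.,
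\[
\|\bpsi\|+\|\Q\|=O(1),\qquad\max_i|\psi_i|+\max_{i\ne j}|Q_{ij}|=O(\epsilon_p).
\]
Let $b_k(v)=\E[\sigma(\sqrt v\xi){\rm He}_k(\xi)]/\sqrt{k!}$. By differentiating the Gaussian density, one sees that each $b_k$ is smooth on $(0,\tau')$, as is $\sum_kb_k(v)^2=\E\sigma(\sqrt v\xi)^2$. One also gets $b_0'(\tau)=\alpha_2/2$. On the above event $\bPhi$ is well defined, and Mehler's formula reads
\[
\bPhi_{ij}=\sum_{k\ge0}b_k(\tau+\psi_i)\,b_k(\tau+\psi_j)\,Q_{ij}^k .
\]

By Cauchy--Schwarz, the terms $k\ge3$ contribute at most $C|Q_{ij}|^3$ to an off-diagonal entry. The resulting absolute row sums are at most $C\epsilon_p\|\Q\|^2$, which bounds the operator norm. On the diagonal these terms sum to $d_0-b_2(\tau)^2+O(\epsilon_p)$. For $k=1,2$ we have $\|\Q^{\odot k}\|\le\|\Q\|$, so replacing $b_k(\tau+\psi_i)$ by $b_k(\tau)$ costs $O(\epsilon_p)$ in norm. For $k=0$, Taylor's formula gives $\P\{b_0(\tau+\psi_i)\}_i=\frac{\alpha_2}2\P\bpsi+O(\epsilon_p)$ in Euclidean norm. Consequently
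\[
\Big\|\bPhi_c-d_0\P-\P\Big[\alpha_1^2\tau\Q+\frac{\alpha_2^2}4\bpsi\bpsi^\T+\frac{\alpha_2^2\tau^2}2\big(\Q^{\odot2}-\I_T\big)\Big]\P\Big\|=O(\epsilon_p).
\]
Up to $O(\epsilon_p)$, the matrix $\bPhi_c-d_0\P$ thus depends on $\sigma$ only through $\alpha_1$ and $\alpha_2$. The same is true of $\tilde\bPhi_c-d_0\P$, because $\bgamma=\mathbf 0$. The regular function $e^{\tau/2}(\alpha_1\sin t-\alpha_2\cos t)$ has the same $\alpha_1,\alpha_2$ as $\sigma$, and its derivatives are bounded uniformly in $p$. Case (i) for this function completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{pr:rate} and~\ref{pr:threshold}}
\label{sm:lower}

\begin{proof}[Proof of Proposition~\ref{pr:rate}]
Take $K=1$, $T=p$, $\bmu_1=\mathbf 0$ and $\z_i=\big(1+\min(\chi_i/\sqrt p,1)\big)\boldsymbol\vartheta_i$. Here $\chi_i$ is standard exponential, and $\boldsymbol\vartheta_i$ is independent of it and uniform on the sphere of radius $\sqrt p$. Both laws have bounded Poincar\'e constants, and $\z_i$ is an $O(1)$-Lipschitz function of the pair. So the assumptions hold, with $\tau=1+O(p^{-1/2})$.

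With $b_i=e^{-\|\x_i\|^2/2}$ we have $\bPhi=\bb\bb^\T+\mathbf F$, where $F_{ij}=b_ib_j(\cosh(\x_i^\T\x_j)-1)$. Also $\tilde\bPhi_c=\P\bu\bu^\T\P+d_0\P$, with $d_0=\frac12(1-e^{-\tau})^2$. On the event \eqref{eq:norms}, $0\le F_{ij}\le C(\x_i^\T\x_j)^2$. So $\mathbf F$ has bounded row sums, and centering changes its entries by $O(1/T)$. The entries of $\P\bb$ and $\P\bu$ are $O(\epsilon_p)$. Hence
\[
(\bPhi_c-\tilde\bPhi_c)_{ii}=\tfrac12\big(1-e^{-\|\x_i\|^2}\big)^2-\tfrac12\big(1-e^{-\tau}\big)^2+O(\epsilon_p^2).
\]
With probability at least $1-e^{-\sqrt p}$, some $\chi_i$ exceeds $\frac12\log p$. For this $i$ we have $\|\x_i\|^2\ge1+\epsilon_p$, and the diagonal entry is at least $c\epsilon_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:threshold}]
We have $\E\|\w\w^\T-\I_p\|_F^2=p^2-p$, and symmetric matrices form a space of dimension $p(p+1)/2$. So $\kappa\ge1$ for $p\ge3$, and $\kappa/p^2\asymp1/n_*$. Since $\|\w\|$ is constant, the supremum defining $\kappa$ is attained at a symmetric traceless $\A$. Let $v_i=\z_i^\T\A\z_i$, which has bounded moments of every order.

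Here $\ell_i=e^{-1/2}(1-\phi_i/2)$ does not depend on $\w$, and $\E[v_i\ell_i]=0$ because $\tr\A=0$. The vectors $y_i=v_ir_i\in L^2(\nu)$ are i.i.d., with $\E\|y_i\|^2=O(1)$. By Gaussian integration by parts, their mean is $\bar y(\w)=-e^{-1/2}\w^\T\A\w/p$. Thus $\|\bar y\|^2\asymp1/n_*$ and $\langle1,\bar y\rangle=0$. Lemma~\ref{lem:rem} and Cauchy--Schwarz give $\E\langle f,y_i\rangle^2\le C\|f\|^2/n_*$. Now
\[
\bv^\T(\bPhi-\bar\bPhi)\bv=\sum_{i\ne j}\langle y_i,y_j\rangle+\sum_iv_i^2\big(\|r_i\|^2-\E\|r_i\|^2\big)+2\Big(\sum_iv_i\ell_i\Big)\Big(\sum_j\langle1,y_j\rangle\Big).
\]
Let $\lambda=T/n_*$. The first sum has mean $T(T-1)\|\bar y\|^2\asymp T\lambda$. Its variance is at most
\[
C\big(T^3\,\E\langle\bar y,y_1\rangle^2+T^2\,\E\langle y_1,y_2\rangle^2\big)\le CT(\lambda^2+\lambda).
\]
We have $\|r_i\|\le C(1+\|\x_i\|^2)$, and the gradient of $\|r_i\|^2$ has norm at most $Cp^{-1/2}(1+\|\x_i\|)\|r_i\|$. So $\Var\|r_i\|^2=O(1/p)$, and the second sum is $O(T/\sqrt p)$ in $L^1$. The last term is a product of two sums of centered i.i.d.\ variables, and is $O(\sqrt{T\lambda})$ in $L^1$ by Cauchy--Schwarz.

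Since $\lambda$ is bounded below, $\bv^\T(\bPhi-\bar\bPhi)\bv\ge cT\lambda$ with probability tending to one. On the other hand,
\[
\E\,\bv^\T(\I_T+\bar\bPhi)\bv=\E\Big(\sum_iv_i\ell_i\Big)^2+\big(1+\E\|r_1\|^2\big)\,\E\|\bv\|^2=O(T),
\]
and Markov's inequality concludes the proof.
\end{proof}

\end{document}
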